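# Quantized Distributed Estimation under Adversarial Packet Loss: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed estimation from binary measurements with event-triggered one-bit packets, where a lost packet cannot be told from silence. The network is undirected, connected and cooperatively excited. Sensors share a clock and a spanning tree, and can address individual neighbors. No statistical loss model is assumed: of the $N$ packets sent so far in the whole network, at least order $N^a$ must have arrived. For $a>1/2$, an algorithm is given with almost sure error $O(\sqrt{\ln\ln k/k})$ that sends $O((\ln k)^{1/(2a-1)+\varepsilon})$ bits by time $k$. For $a\le1/2$, every convergence exponent below $a/(2-2a)$ is achieved. Both exponents are shown to be optimal for Gaussian systems in which some sensor is blind to a direction of the parameter, against loss patterns that may look ahead. Under i.i.d. loss with unknown probability, the rate $O(\sqrt{\ln\ln k/k})$ holds with average bit-rate $O((\ln k)^{1+\varepsilon}/k)$.

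## I. INTRODUCTION

The nodes of a wireless sensor network have little energy, so they measure coarsely and transmit few bits. Distributed estimation has therefore been studied with quantized measurements [2], [3], with quantized messages [4], [5], and with both [6]. For binary measurements under persistent excitation, Guo and Zhang [3] obtain the almost sure rate $O(\sqrt{\ln k/k})$ by exchanging real vectors and matrices at every step over reliable links.

Energy can also be saved by transmitting less often. Decaying communication rates were obtained for real-valued messages in [7], [8], and for event-triggered one-bit messages in [9]. In [8], [9], a lower communication rate comes with a slower convergence guarantee.

Packet loss makes event triggering harder, because an empty slot then has two explanations. The closest work is that of Wang, Zhao, Zhang and Johansson [1]. For i.i.d. loss with known probability, and under a gain condition, they prove the almost sure rate $O(\sqrt{(\ln k)^{1+\tau}/k^{1-\nu}})$ for every $\tau>0$, with average bit-rate $O(k^{-\nu})$. This paper improves that theorem with a different algorithm, and determines how much loss can be tolerated. It makes three contributions.

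- **Arbitrary loss patterns.** The i.i.d. model is replaced by one inequality: order $N^a$ of the $N$ packets sent in the network arrive. An adversary may choose which ones. The graph and measurement assumptions of [1] are kept, while the algorithm uses a known spanning tree and packets addressed to single neighbors.
- **Faster convergence with fewer bits.** For $a>1/2$, the error is $O(\sqrt{\ln\ln k/k})$ with $O((\ln k)^{1/(2a-1)+\varepsilon})$ bits. The loss model of [1] satisfies the inequality with $a=1$, so both of its bounds are improved for every $\nu\in[0,1)$.
- **Matching lower bounds.** For Gaussian systems with a sensor blind to some direction, and loss patterns that may look ahead, the supremum of the convergence exponents that can be guaranteed is
$$\alpha^*(a)=\min\Big\{\frac12,\ \frac{a}{2(1-a)}\Big\}.$$
In the same setting, the communication exponent $1/(2a-1)$ cannot be lowered.

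Several ingredients are borrowed. The local recursion is a projected quasi-Newton method [10], analyzed as in [11]. Carrying information in transmission times is classical; see [12] for its role in event-triggered control. Challenge and response is used against erasures in [13], and adaptive two-party protocols tolerate any erasure fraction below one [14]. In those two works the receiver sees each erasure. Making an attacker outspend the protocol is the theme of [15], and our converse uses indistinguishability as in the coordinated attack problem [16]. To our knowledge, the exchange rules below and the threshold $a=1/2$ are new.

Section II states the model and Section III the algorithm. Section IV proves the upper and lower bounds. Section V evaluates them on an example, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $\mathcal V=\{1,\dots,m\}$, $m\ge2$. Each edge gives two directed channels, and $E$ is the number of channels.

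When $\mathcal G$ is connected, number the sensors so that each $q\ge2$ has a neighbor $\pi(q)<q$, called its parent. Let $\mathcal T_q$ be the tree formed by the parent edges on $\{1,\dots,q\}$, in which $q$ is a leaf. A *lap* of $\mathcal T_q$ is a fixed closed walk from sensor 1 that crosses each edge of $\mathcal T_q$ once in each direction.

### B. System description

At time $k$, sensor $i$ observes
$$s_{k,i}=I_{\{\phi_{k,i}^T\theta+d_{k,i}\le C_i\}},\tag{1}$$
where $\theta\in\mathbb R^n$ is unknown, $\phi_{k,i}$ is the regressor, $d_{k,i}$ is noise and $C_i$ is a threshold.

In each time slot, on each outgoing channel, a sensor either sends a one-bit packet or stays silent. It decides from its own data so far, its earlier receptions, and possibly a random seed independent of the data. Its estimate $\hat\theta_{k,i}$ may also use the receptions at time $k$. Write $\tilde\theta_{k,i}=\hat\theta_{k,i}-\theta$.

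A *loss pattern* specifies, for every slot and channel, whether a packet sent there is lost. A loss looks like silence to the receiver and is not reported to the sender. Let $N(k)$ and $R(k)$ be the numbers of packets sent and delivered in the whole network up to time $k$. Acknowledgments are ordinary packets, so they are counted and can be lost.

### C. Assumptions

Let $\{\mathcal F_k\}$ be a filtration such that $d_{k,i}$ is $\mathcal F_k$-measurable and $\phi_{k,i}$ is $\mathcal F_{k-1}$-measurable. The first four assumptions are those of [1].

**Assumption 1.** $\mathcal G$ is connected.

**Assumption 2.** $\|\phi_{k,i}\|\le\bar\phi$, and for some integer $h\geq 1$ and $\delta_\phi>0$,
$$\sum_{i=1}^m\sum_{l=k}^{k+h-1}\phi_{l,i}\phi_{l,i}^T\ge\delta_\phi^2I\qquad\text{for all }k.$$

**Assumption 3.** $\theta$ lies in a known compact convex set $\Omega$. Put $\bar\theta=\max_{x\in\Omega}\|x\|$.

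**Assumption 4.** Given $\mathcal F_{k-1}$, the noise $d_{k,i}$ has distribution function $F_{k,i}$, with density at least $\underline f>0$ on $[C_i-\bar\phi\bar\theta,\ C_i+\bar\phi\bar\theta]$.

**Assumption 5 (Delivery exponent $a\in(0,1]$).** There is a finite $B$, unknown and possibly depending on the run, such that
$$N(k)\le B\,(1+R(k))^{1/a}\qquad\text{for all }k.\tag{2}$$

Sensor $i$ knows its own $\phi_{k,i}$, $F_{k,i}$ and $C_i$. All sensors know the time, $\mathcal T_m$, $\Omega$, $\bar\phi$ and $\underline f$.

*Remark 1.* Suppose each packet arrives with conditional probability at least $1-p>0$, given the past and the current transmissions. Lévy's extension of the Borel–Cantelli lemma, applied to each channel, gives $\liminf R(k)/N(k)\ge1-p$ a.s. on $\{N(k)\to\infty\}$. Hence (2) holds a.s. with $a=1$. This covers the loss model of [1]. Inequality (2) itself promises nothing about any particular channel.

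The aim is to estimate $\theta$ at every sensor, with few packets, under every loss pattern satisfying (2).

## III. ALGORITHM DESIGN

The algorithm has one parameter $\beta>0$. Put
$$g_r=\begin{cases}r,&\beta\le1,\\ \lceil\beta^r\rceil,&\beta>1,\end{cases}\qquad T_r=4^{g_r}.$$
Epoch $r$ occupies $(T_r,3T_r]$. Epochs start at an index $r_0\ge3$ such that, for all $r\ge r_0$, $g_r>g_{r-1}$ and the schedules below fit (Remark 2). Let $\Pi_\Omega^A$ be the projection onto $\Omega$ in the norm $(x^TAx)^{1/2}$, and let $\Pi_\Omega=\Pi_\Omega^I$.

**Algorithm 1 (Estimation).** Fix $\hat\theta_{0,i}\in\Omega$. In epoch $r$, sensor $i$ performs four steps.

1. *Local recursion.* Set $x_{T_r,i}=\hat\theta_{T_r,i}$ and $A_{T_r,i}=(T_{r-1}/r)I$. For $T_r<k\le2T_r$, with $\hat F_{k,i}=F_{k,i}(C_i-\phi_{k,i}^Tx_{k-1,i})$, compute
$$\begin{aligned}A_{k,i}&=A_{k-1,i}+\phi_{k,i}\phi_{k,i}^T,\\ x_{k,i}&=\Pi_\Omega^{A_{k,i}}\big\{x_{k-1,i}+\underline f^{-1}A_{k,i}^{-1}\phi_{k,i}(\hat F_{k,i}-s_{k,i})\big\}.\end{aligned}\tag{3}$$

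2. *Encoding.* Over the same $k$, accumulate $\sum\phi_{k,i}\phi_{k,i}^T$ and $\sum\phi_{k,i}\phi_{k,i}^Tx_{k-1,i}$. Round their entries to integers, obtaining $P_{r,i}$ and $b_{r,i}$. The entries are $O(T_r)$, so in a fixed-width format they fill $D$ *symbols* of $g_r$ bits, with $D$ independent of $r$.

3. *Exchange.* Cut $(2T_r,3T_r]$ into $2^{g_r}$ *frames* of $2^{g_r}$ slots. One packet conveys one symbol through its position in a frame.

   Let $v_0,\dots,v_{L_0}$ be the walk made of $2mD$ laps of $\mathcal T_m$, and call $v_{\ell-1}\to v_\ell$ *hop* $\ell$. Each of the $mD$ symbols is assigned two consecutive laps. During these laps, its owner sends that symbol, and every other sensor forwards what it received on the preceding hop (zero if nothing). Sensors read the symbol in the second lap. Transmissions are triggered by Algorithm 2 if $\beta\le1$, and by Algorithm 3 otherwise.

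4. *Fusion.* If all symbols have been read and the decoded matrix sum is invertible, set
$$\hat\theta_{3T_r,i}=\Pi_\Omega\Big\{\Big(\sum_jP_{r,j}\Big)^{-1}\sum_jb_{r,j}\Big\},\tag{4}$$
using the decoded values. Otherwise, and at all other times, keep the previous estimate.

An exchange *succeeds* if each of the hops $1,\dots,L_0$ is delivered at least once. In that case every sensor decodes all symbols correctly.

Both triggering rules use one counter $X_\ell$ per hop. Counters start at zero and are never reset.

**Algorithm 2 (Triggering for $\beta\le1$).** Let $W_r=\lfloor2^{r/3}\rfloor$. The hops are served in order, each for $W_r$ periods of $1+rW_r$ frames.

1. In the first frame of each period, $v_{\ell-1}$ sends its symbol to $v_\ell$, unless it has already received an answer for this hop in this epoch. This packet is a *call*.
2. On receiving a call, $v_\ell$ increases $X_\ell$ by one and sends back $\lceil X_\ell^\beta\rceil$ *answers*, one in each of the next frames.

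For $\beta>1$, delivered answers could raise the loss allowance in (2) polynomially at every hop. The next rule nests the hops in time, so that this happens only once per epoch.

**Algorithm 3 (Triggering for $\beta>1$).** Extend the walk by two laps of each of $\mathcal T_{m-1},\dots,\mathcal T_2$, in that order, carrying the symbol zero. Let $L$ be the total number of hops. With $\eta=\frac12(1+\beta)^{-L}$, put
$$K_0=\lceil2^{\eta g_r}\rceil,\qquad K_\ell=\lceil(rLK_0\cdots K_{\ell-1})^\beta\rceil .$$
Label successive frames by the sequences $(w_0,\dots,w_\ell)$ with $0\le\ell\le L$ and $1\le w_j\le K_j$. The order is lexicographic, with a sequence preceding its extensions. Call $\ell$ the *depth*. Frames of depth $\ell\ge1$ are reserved for hop $\ell$. Frames of depth 0 carry nothing and are called *ticks*.

1. The *rank* of a sensor is the highest hop it has received in this epoch. Sensor 1 starts with rank 0. A sensor whose rank rises abandons its pending burst, if it has one.
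2. A delivered packet is *ignored* if it belongs to hop $L$. It is also ignored if it comes from a sensor $q\ge3$ and the receiver's rank lies in or after the second lap of $\mathcal T_{q-1}$.
3. Every other delivered packet *triggers* its receiver, after the rank update. Every tick triggers sensor 1 while its rank is below $L_0$.
4. A triggered sensor of rank $\ell-1$ increases $X_\ell$ by one and starts a *burst of depth $\ell$*: it sends its hop-$\ell$ symbol in the next $\lceil X_\ell^\beta\rceil$ frames of depth $\ell$.

*Remark 2.* In Algorithm 2, $X_\ell\le rW_r$, so the answers fit in their period. Also $L_0W_r(1+rW_r)\le2^r$ for large $r$.

In Algorithm 3, a burst of depth $\ell$ is triggered in a frame $w$ of smaller depth, and each frame causes at most one trigger. The $K_j$ are nondecreasing in $r$, so $X_\ell\le rLK_0\cdots K_{\ell-1}$. The burst therefore has length at most $K_\ell$ and occupies the frames $(w,1,\dots,1,x)$, $x=1,2,\dots$. Finally, $Q_\ell=2rLK_0\cdots K_\ell$ satisfies $Q_\ell\le Q_{\ell-1}^{1+\beta}$. Thus the number of labels is at most $Q_L\le(4rL)^{(1+\beta)^L}2^{g_r/2}$, which is below $2^{g_r}$ for large $r$.

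*Remark 3.* With single acknowledgments, an adversary could deliver every call, drop every acknowledgment, and so earn a large allowance for later attacks. Growing answers prevent this. For $\beta=1$, only $O(r\sqrt N)$ of the $N$ packets sent in $r$ epochs can be delivered. When $a>1/2$, inequality (2) then forces $N$ to be small.

## IV. MAIN RESULTS

We establish the convergence rate, then the communication rate, and then the limits that apply to every algorithm.

**Theorem 1.** Let Assumptions 1–4 hold and let $\beta>(1-a)/a$. Almost surely, for every loss pattern under which the run of Algorithm 1 satisfies Assumption 5, and for every sensor $i$,
$$\|\tilde\theta_{k,i}\|=\begin{cases}O\Big(\sqrt{\dfrac{\ln\ln k}{k}}\Big),&\beta\le1,\\[3mm] O\Big(\sqrt{\dfrac{\ln k}{k^{1/\beta}}}\Big),&\beta>1.\end{cases}$$
In particular, the single choice $\beta=1$ gives the first rate for all $a>1/2$.

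*Proof.* Parts I and II are deterministic and show that only finitely many exchanges fail. Part III derives the rate from this fact. The condition on $\beta$ is equivalent to $a>1/(1+\beta)$.

**Part I: Exchanges for $\beta\le1$.**

Let $N=N(3T_r)\ge1$, and let $X$ be the largest counter at time $3T_r$. The answers on the corresponding hop give
$$N\ge\sum_{x=1}^Xx^\beta\ge\frac{X^{1+\beta}}{1+\beta}.$$
At most $L_0X$ calls have been delivered. For each hop and epoch, answers are delivered in at most one period, because a delivered answer stops the calls. Hence $R(3T_r)\le L_0X+rL_0\lceil X^\beta\rceil$, and (2) yields
$$N^a=O\big(N^{1/(1+\beta)}+rN^{\beta/(1+\beta)}\big).$$
Since $a>\frac1{1+\beta}\ge\frac\beta{1+\beta}$, it follows that
$$N(3T_r)=O(r^\chi),\qquad\chi=\Big(a-\frac\beta{1+\beta}\Big)^{-1}.\tag{5}$$
If exchange $r$ fails, then all $W_r$ calls of some hop were sent. For large $r$ this contradicts (5).

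**Part II: Exchanges for $\beta>1$.**

A burst is *pending* from just after its trigger until it is finished or abandoned. We first prove two properties of each epoch.

*(A) While a burst of depth $\ell$ is pending, there is no tick and no packet of depth below $\ell$ is sent.*

Consider the first violation. Let it occur in frame $w'$, against a burst triggered in frame $w$. By Remark 2, the only frames of depth below $\ell$ between $w$ and the end of this burst have the form $(w,1,\dots,1)$. So $w'$ is deeper than $w$, and by minimality the frames between them are empty. The burst transmitting in $w'$ was therefore triggered before $w$ and was pending in $w$. Since $w$ is a tick or carries a packet, it was an earlier violation. This proves (A).

By (A), no packet is sent between a trigger and the first frame of its burst, so every burst sends at least one packet. Also, each sensor has at most one pending burst. Indeed, a trigger either raises its rank, which abandons the old burst, or occurs at a depth below that of the old burst, which by (A) is no longer pending.

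*(B) No trigger occurs after the first ignored packet.*

Hop $\ell\geq 2$ is sent only after hop $\ell-1$ has been received. Thus the hops delivered so far always form an initial segment of the walk, and the rank of a sensor is its last position in that segment.

Suppose the first ignored packet comes from a sensor $q\ge3$. Then the first lap of $\mathcal T_{q-1}$ is complete. Any pending burst of the sensors $1,\dots,q-1$ would be deeper than this packet, so by (A) they have none.

Each sensor $q'\ge q$ has reached its last position in the walk. There it is a leaf of $\mathcal T_{q'}$, so it transmits only to $\pi(q')$. The parent of $q$ ignores $q$ from now on, since ranks do not decrease. For $q'>q$, the second lap of $\mathcal T_{q'-1}$ is complete and has visited $\pi(q')$, so $q'$ is ignored too. Sensor 1 has rank at least $L_0$, so ticks have no effect. No further trigger is possible.

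Otherwise, the first ignored packet belongs to hop $L$, from sensor 2 to sensor 1. Sensor 1 then abandons its burst, and the same argument applies with $q=2$. This proves (B).

We now count packets. Let $Y_r$ be one plus the largest counter after epoch $r$, with $Y_{r_0-1}=1$. By (B), the ignored packets of epoch $r$ belong to at most $m$ bursts, so there are at most $mY_r^\beta$ of them. Every other delivery increases a counter.

Let $k_r$ be the end of the frame containing the last trigger of epoch $r$. By (B), no packet of this epoch has been ignored by time $k_r$. Therefore
$$R(k_r)\le LY_r+rmY_{r-1}^\beta,\qquad R(3T_r)\le LY_r+rmY_r^\beta.\tag{6}$$

For a fixed depth, at most one burst per epoch is abandoned or still pending at $k_r$, because such a burst is the last of that depth in its epoch. The hop with the largest counter thus has at least $Y_r-1-r$ finished bursts, with distinct counter values. Hence
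$$N(k_r)\ge\frac{(Y_r-1-r)_+^{1+\beta}}{1+\beta}.$$
Put $\sigma=1/(a(1+\beta))<1$. Combining this bound with (2) and (6) gives
$$Y_r\le1+r+O\big(Y_r^\sigma+rY_{r-1}^{\beta\sigma}\big),$$
so $Y_r=O(rY_{r-1}^{\beta\sigma})$. Fix $\omega$ with $\max\{1,\beta\sigma\}<\omega<\beta$. Then $\ln Y_r=O(\omega^r)$, and (2) and (6) give
$$\ln N(3T_r)=O(\omega^r)=o(g_r).\tag{7}$$

If exchange $r$ fails, the rank of sensor 1 stays below $L_0$ and every tick starts a burst. Then $N(3T_r)\ge K_0\ge2^{\eta g_r}$, which contradicts (7) for large $r$.

**Part III: Almost sure convergence rate.**

All estimates lie in the countable set $\{\hat\theta_{0,1},\dots,\hat\theta_{0,m}\}\cup\Pi_\Omega(\mathbb Q^n)$. Call a run *ideal* if it starts at a fixed epoch from fixed estimates in this set and all its exchanges succeed. There are countably many ideal runs, and each is adapted to $\{\mathcal F_k\}$.

By Parts I and II, the estimates of every run satisfying (2) eventually coincide with those of an ideal run. It therefore suffices to prove the rate almost surely for one ideal run. Let $e_r$ be the norm of its common estimation error after epoch $r$.

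Fix a sensor and omit its index. For $T_r<k\le2T_r$, put
$$z_k=\phi_k^T(x_{k-1}-\theta),\qquad \xi_k=F_k(C-\phi_k^T\theta)-s_k,\qquad S_r=\sum_kz_k^2,$$
and let $V_k=(x_k-\theta)^TA_k(x_k-\theta)$. Assumption 4 gives $z_k(\hat F_k-s_k-\xi_k)\le-\underline fz_k^2$. Also
$$\phi_k^TA_k^{-1}\phi_k=1-\frac{\det A_{k-1}}{\det A_k}\le\ln\frac{\det A_k}{\det A_{k-1}}.$$
The projection in (3) is nonexpansive and $|\hat F_k-s_k|\le1$, so
$$V_k\le V_{k-1}-z_k^2+2\underline f^{-1}z_k\xi_k+\underline f^{-2}\ln\frac{\det A_k}{\det A_{k-1}}.\tag{8}$$

Given $\mathcal F_{k-1}$, the variable $\xi_k$ has mean zero and lies in an interval of length one. Hoeffding's lemma gives
$$\mathbb E\exp\Big(2\underline f\sum_kz_k\xi_k-\tfrac12\underline f^2S_r\Big)\le1.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $r$,
$$2\underline f^{-1}\sum_kz_k\xi_k\le\tfrac12S_r+2\underline f^{-2}\ln r .$$
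Summing (8) and restoring the sensor index, we obtain
$$S_{r,i}\le\frac{2T_{r-1}e_{r-1}^2}{r}+O(\Lambda_r),\qquad\Lambda_r=\ln\frac{rT_r}{T_{r-1}}.\tag{9}$$

By Assumption 2, $\lambda_{\min}(\sum_iP_{r,i})\ge\lfloor T_r/h\rfloor\delta_\phi^2-mn$. By the Cauchy–Schwarz inequality,
$$\|b_{r,i}-P_{r,i}\theta\|\le\bar\phi\sqrt{T_rS_{r,i}}+O(1).$$
Thus (4) gives $T_re_r^2=O(1+\sum_iS_{r,i})$. Together with (9), this yields for large $r$
$$T_re_r^2\le\tfrac12T_{r-1}e_{r-1}^2+O(\Lambda_r).$$

The error norm equals $e_r$ for $3T_r\le k<3T_{r+1}$. If $\beta\le1$, then $\Lambda_r=\ln(4r)$, so $T_re_r^2=O(\ln r)$, while $k<12T_r$. If $\beta>1$, then $T_re_r^2=O(\ln T_r)$, while $g_{r+1}\le\beta g_r+1$ gives $k<12T_r^\beta$. Both rates follow. ∎

As in [1], communication is measured by the global average bit-rate $\kappa(k)=N(k)/(Ek)$.

**Theorem 2.** Let Assumptions 1–5 hold and let $\beta>(1-a)/a$. With $\chi$ as in (5), Algorithm 1 satisfies
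$$\kappa(k)=O\Big(\frac{(\ln k)^\chi}{k}\Big)\ \text{ if }\beta\le1,\qquad\kappa(k)\le k^{-1+o(1)}\ \text{ if }\beta>1.$$
For $a>1/2$, $\chi$ tends to $1/(2a-1)$ as $\beta\downarrow(1-a)/a$.

*Proof.* Packets are sent only during exchanges, so $N(k)\le N(3T_r)$ for $2T_r<k\le2T_{r+1}$. Apply (5) or (7), noting that $g_r\le\ln k$. The limit of $\chi$ follows from $\beta/(1+\beta)\to1-a$. ∎

*Remark 4.* Under the assumptions of [1], Remark 1 permits any $\beta\in(0,1]$. Without knowledge of $p$, $h$ or $\delta_\phi$, we obtain
$$\|\tilde\theta_{k,i}\|=O\Big(\sqrt{\frac{\ln\ln k}{k}}\Big),\qquad\kappa(k)=O\Big(\frac{(\ln k)^{1+\beta}}{k}\Big),\quad\text{a.s.}$$
This conclusion also holds if every packet must go to all neighbors, as in [1]. The schedule identifies the addressee and the other copies are discarded. Remark 1 applies to the addressed copies, and the bit count grows by at most the maximum degree.

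The next theorem applies to every algorithm allowed by Section II, even with shared randomness and packets of unlimited size.

**Theorem 3.** Let Assumptions 1–3 hold, with deterministic regressors, i.i.d. standard Gaussian noises, and $\Omega$ having nonempty interior. Suppose that $\phi_{k,i}^Tu=0$ for all $k$, for some sensor $i$ and unit vector $u$. Fix an algorithm, $a\in(0,1]$ and $\varepsilon>0$. For each statement below, there is a loss pattern that always satisfies (2) and makes the statement hold almost surely, for Lebesgue-almost every $\theta\in\Omega$. The pattern is a function of the seed and the measurements, including future ones.

(i) $\limsup_{k\to\infty} k^{\alpha^*(a)+\varepsilon}\|\tilde\theta_{k,i}\|=\infty$.

(ii) If $a>1/2$ and $\|\tilde\theta_{k,i}\|=O((\ln k)^c/\sqrt k)$ for some $c$, then
$$\limsup_{k\to\infty}\frac{N(k)}{(\ln k)^{1/(2a-1)-\varepsilon}}=\infty.$$

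*Proof.* **Part I: Estimation from old data.**

Fix times $t_1<t_2<\cdots$. Let $\vartheta_j$ be a function of the seed, all measurements of sensor $i$, and the other sensors' measurements up to $t_j$. We claim that for almost every $\theta$, almost surely,
$$\|\vartheta_j-\theta\|>j^{-2}t_j^{-1/2}\qquad\text{for all large }j.\tag{10}$$

Restrict $\theta=\theta_0+\tau u$ to a chord of $\Omega$. The seed and the measurements of sensor $i$ are independent of the other measurements, and their law does not depend on $\tau$. We may therefore condition on them.

Let $p_\tau(s)$ be the probability mass function of the other measurements up to $t_j$. Its Fisher information is $O(t_j)$, uniformly in $\tau$. By the Cauchy–Schwarz inequality, $\sum_s|\partial_\tau p_\tau(s)|=O(\sqrt{t_j})$. Integrating along the chord bounds the Shtarkov sum [17]: $\sum_s\max_\tau p_\tau(s)=O(\sqrt{t_j})$. Hence
$$\int\mathbb P_\tau(\|\vartheta_j-\theta\|\le\delta)\,d\tau\le2\delta\sum_s\max_\tau p_\tau(s)=O(\delta\sqrt{t_j}).$$
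For $\delta=j^{-2}t_j^{-1/2}$ these bounds are summable. The Borel–Cantelli lemma and Fubini's theorem give (10).

Taking $t_j=2^j$, $\vartheta_j=\hat\theta_{t_j,i}$ and no losses proves (i) for $a\ge1/2$.

**Part II: Forcing deliveries.**

Fix the measurements, the seed, and the pattern up to time $t$. Call $(t,t']$ *$M$-busy* if some channel would carry at least $M$ packets in it, were all packets in it lost.

For an $M$-busy interval, we claim that one can choose the pattern on $(t,t']$ and slots $t=k_0<k_1<\dots<k_M\le t'$ so that:

- a packet is delivered in each of the slots $k_1,\dots,k_M$;
- at most $EM$ packets are lost in each $(k_{l-1},k_l]$;
- nothing is lost after $k_M$.

For $M=0$, deliver everything. For $M\ge1$, consider the run in which everything is lost. Take the channel that first reaches $M$ packets, breaking ties in a fixed order, and let $k_1$ be the slot of its first packet. At most $EM$ packets are sent in $(t,k_1]$. Deliver that one packet and lose the rest.

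If all later packets were lost, the sender would see exactly what it sees when everything is lost. It would therefore send at least $M-1$ more packets on this channel. So $(k_1,t']$ is $(M-1)$-busy, and the claim follows by induction.

**Part III: The loss pattern.**

Put $\lambda=1/a$, $R_j=1+R(t_j)$ and $M_j=\lceil R_j^{\lambda-1}\rceil$. Deliver everything up to $t_1$. In the window $J_j=(t_j,t_{j+1}]$, use the first rule that applies.

1. If a packet has been lost after the last slot with a delivery (after time 0, if there is none), deliver everything.
2. *This rule is used only for (ii).* If it has never been used, or if $R_j$ is at least twice its value at the last use, lose everything through the slot in which the losses in $J_j$ reach $R_j^\lambda$. Deliver everything afterwards.
3. If $J_j$ is $M_j$-busy, use the pattern of Part II.
4. Lose everything.

We check (2) at an arbitrary time $k$. Group the packets lost under rules 3 and 4 by the number of earlier slots with a delivery. There are at most $1+R(k)$ groups. By rule 1, each group lies in a single window $J_j$, so it has at most $EM_j\le2E(1+R(k))^{\lambda-1}$ packets.

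A use of rule 2 loses at most $(1+E)R_j^\lambda$ packets, and these bounds at least double from one use to the next. Adding the delivered packets gives
$$N(k)\le(4E+3)(1+R(k))^\lambda .$$

Call a window *dark* if nothing is delivered in it. Rule 1 can apply only directly after a dark window. Let $\vartheta_j$ be the estimate that sensor $i$ would hold at $t_{j+1}$ if the pattern were followed up to $t_j$ and everything in $J_j$ were lost. The pattern up to $t_j$ depends only on the seed and the measurements up to $t_j$, so (10) applies. Thus, for almost every $\theta$, almost surely,
$$\|\tilde\theta_{t_{j+1},i}\|>j^{-2}t_j^{-1/2}\qquad\text{for all large $j$ such that $J_j$ is dark.}\tag{11}$$

**Part IV: Statement (i) for $a<1/2$.**

Here $\lambda-1>1$ and $\alpha^*(a)=1/(2(\lambda-1))$. Choose $\varrho\in(1,\lambda-1)$ with $1/(2\varrho)<\alpha^*(a)+\varepsilon$, and let $t_j=j+\lceil\exp(\varrho^j)\rceil$.

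Suppose only finitely many windows are dark. Then all late windows use rule 3, so $R_{j+1}\ge R_j+R_j^{\lambda-1}$. Consequently $\ln R_j$ is eventually at least a positive multiple of $(\lambda-1)^j$. This contradicts $R_j\le1+Et_j$.

So infinitely many windows are dark. The right side of (11) equals $t_{j+1}^{-1/(2\varrho)+o(1)}$, which proves (i).

**Part V: Statement (ii).**

Here $1\le\lambda<2$. Let $t_j=\lceil\exp(j^{1+\zeta})\rceil$ with $\zeta>0$. Then $j^{-2}\sqrt{t_{j+1}/t_j}$ grows faster than every power of $\ln t_{j+1}$. By (11), the assumed error bound allows only finitely many dark windows.

All late windows therefore use rule 2 or rule 3 and deliver a packet. Hence $R_j\to\infty$ and rule 2 is used infinitely often. It is used at most $1+\log_2R_j$ times before window $j$. Each use of rule 3 raises $R_j^{2-\lambda}$ by at least
$$(R_j+R_j^{\lambda-1})^{2-\lambda}-R_j^{2-\lambda}\ge(2-\lambda)R_j^{\lambda-1}(2R_j)^{1-\lambda}\ge\frac{2-\lambda}{2}.$$
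Counting windows gives $j=O(R_j^{2-\lambda})$.

A late window using rule 2 is not dark, so its losses reach $R_j^\lambda$. Thus, for some $c'>0$ and infinitely many $j$,
$$N(t_{j+1})\ge R_j^\lambda\ge c'j^{\lambda/(2-\lambda)}=c'j^{1/(2a-1)}.$$
Since $\ln t_{j+1}=O(j^{1+\zeta})$, choosing $\zeta$ small enough in terms of $a$ and $\varepsilon$ proves (ii). ∎

*Remark 5.* Theorems 1–3 identify the trade-off under worst-case loss. Above $a=1/2$, heavier loss costs packets and leaves the convergence exponent unchanged. Below $a=1/2$, it lowers the exponent at every bit-rate. The threshold comes from confusing loss with silence: a receiver that could detect a lost packet would still read its symbol from the slot.

*Remark 6.* Theorem 3 uses the network-wide count in (2), and its adversary looks ahead to the end of the current window. No matching lower bound is claimed for causal adversaries or for i.i.d. loss. Optimality is proved for the two exponents, and not for the factor $\ln\ln k$.

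## V. NUMERICAL EXAMPLE

We evaluate the bounds for the six-sensor system of [1, Section V]; no simulation is reported. That system has $n=3$ and standard Gaussian noise, and each sensor's regressors lie along one coordinate axis. All three theorems therefore apply.

| Delivery exponent $a$ | Optimal convergence exponent $\alpha^*(a)$ | Optimal exponent of $\ln k$ in $N(k)$ | $\chi$ for $\beta=1$ |
|---|---|---|---|
| $1$ | $1/2$ | $1$ | $2$ |
| $3/4$ | $1/2$ | $2$ | $4$ |
| $3/5$ | $1/2$ | $5$ | $10$ |
| $1/3$ | $1/4$ | not applicable | not applicable |
| $1/5$ | $1/8$ | not applicable | not applicable |

For i.i.d. loss with $p=0.1$ and $\nu=0.6$, the guarantee of [1] is an error of order $k^{-0.2}$, up to logarithms, with $O(k^{0.4})$ bits. Algorithm 1 with $\beta=1$ gives $O(\sqrt{\ln\ln k/k})$ with $O((\ln k)^2)$ bits.

These comparisons are asymptotic. The first epoch must be long enough to hold the schedule. For Algorithm 3 this length is extremely large, so its role is to establish the exponent.

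## VI. CONCLUSIONS

On a connected, cooperatively excited network with a known spanning tree and addressed packets, the rate $O(\sqrt{\ln\ln k/k})$ is attainable with polylogarithmically many bits whenever order $N^a$ of the $N$ packets arrive, for some $a>1/2$. For $a\le1/2$, every exponent below $a/(2-2a)$ is attainable. In the Gaussian setting of Theorem 3, against loss patterns that may look ahead, the convergence and communication exponents are optimal. Open questions include the exact rate at $a=1/2$, lower bounds for causal adversaries, and protocols with short transients on unknown graphs.
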